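# How Much Can a Committee Save in One-Shot Active Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to choose a single batch of examples to label is to train $K$ models on an initial sample and score the candidates with them. We determine how many labels this can save over random sampling in the worst case. The setting is binary classification with arbitrary noise, a class of VC dimension $d$ whose best error is at most a known $\nu$, a large candidate set and a large batch. Given enough initial examples, a simple committee of $K\ge2$ models saves a factor of order $\min\{1/\nu,\ K/\log K\}$. No rule based on the votes of $K$ models does better, even for halfspaces. In contrast, committees of bootstrapped empirical risk minimizers can save only a constant factor, even with exponentially many models in $d$, when the resamples have size at least of order $d/\nu$. We also find, up to universal constants, the minimax excess error of one-shot learning as a function of the initial sample size $N\ge d$ and the batch size $B\ge N$.

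## 1 Introduction

Labels often have to be ordered all at once. The learner has a small random labeled sample and many unlabeled candidates, and it must commit to one batch before seeing any new label. This is one-shot batch active learning.

Jiang and Gupta [16] proposed min-margin sampling for this problem. It trains $K$ models on bootstrap samples and selects the candidates closest to any of their decision boundaries. Their experiments vary the number of models, the size of the initial sample and the size of the batch. Their theorem concerns noiseless data on a half-circle, and it bounds the distance of the selected points from the true boundary rather than the test error. This leaves three questions. How much accuracy can $K$ models buy? Is bootstrapping a good way to obtain them? How large must the initial sample be?

We answer these questions in the distribution-free setting with arbitrary noise. For large batches, the best possible saving from $K$ voting models is of order $K/\log K$ until it reaches the ceiling $1/\nu$. With a large initial sample, this is attained by training each new model only where the earlier ones agree. Bootstrapping can miss the entire gain. With $K$ unrestricted, the same law holds with $\max\{1,\nu N/d\}$ in place of $K$.

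Committees go back to Query by Committee [21], whose analysis [10] assumes noiseless labels and a known prior. Abe and Mamitsuka [1] introduced committees built by bagging and by boosting, and our reweighting of mistakes is in the spirit of the latter. Huang et al. [15] compute query probabilities from a sparse set of classifiers, with guarantees in terms of disagreement quantities. Two-stage margin sampling has been analyzed for particular linear models [7, 20, 22]. Among these, Mussmann and Liang [20] found a saving inversely proportional to the limiting error.

The closest work is on agnostic active learning. Any learner needs $\Omega(d\nu^2/\varepsilon^2)$ labels to reach excess error $\varepsilon\le\nu/2$ [3, 17]. Early upper bounds carried an extra factor depending on the disagreement coefficient [2, 11]. Hanneke [13] removed that factor from the leading term with a multi-round algorithm. We borrow his idea of collecting noisy disagreement regions, sampling them densely and fitting a separate classifier on them. A related decomposition appears in passive learning [14]. These works do not give the optimal dependence on committee size or initial sample size for a single batch.

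The remaining sections proceed as follows.

- Section 2 presents residual committee sampling (Algorithm 1) and explains it on an example.
- Section 3 states its guarantee, the matching lower bound, the failure of bootstrapping and the law for the initial sample.
- Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Residual Committee Sampling Algorithm

### 2.1 Preliminaries

Let $\mathcal H$ be a class of classifiers $\mathcal X\to\{0,1\}$ of VC dimension at most $d\ge1$, satisfying the usual measurability conditions. Let $P$ be a distribution on $\mathcal X\times\{0,1\}$ and let $\operatorname{err}(h)=P(h(x)\ne y)$. Our only assumption on $P$ is
$$\inf_{h\in\mathcal H}\operatorname{err}(h)\le\nu,\qquad 0<\nu\le1/4 .$$
The learner knows $d$ and $\nu$. For $A\subseteq\mathcal X$, we call $P(A)=P(x\in A)$ the mass of $A$.

The initial sample $\mathcal T_0$ consists of $N$ i.i.d. labeled examples. The candidate set $\mathcal Z$ is an independent i.i.d. sample with hidden labels, a fixed part of which may be set aside to estimate masses. A *one-shot learner* selects at most $B$ candidates, receives their labels together, and outputs a classifier $f$, not necessarily in $\mathcal H$. Its excess error is
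$$\mathcal E(f)=\operatorname{err}(f)-\inf_{h\in\mathcal H}\operatorname{err}(h).$$
Throughout, $B\ge N\ge d$. The letters $c,C$ denote positive universal constants, and $\lesssim,\asymp$ hide such constants.

**Definition 1 (Committee learners).** A *$K$-model learner* chooses $h_1,\dots,h_K\in\mathcal H$ in any way from the available data. It then selects the batch using only these models, $\mathcal Z$ and internal randomness. It is a *$K$-vote learner* if it divides the candidates into cells according to $(h_1(x),\dots,h_K(x))$, decides how many to take from each cell, and takes them uniformly at random.

The final training step is unrestricted in both cases. Query by Committee with random tie-breaking is a vote learner. Min-margin is a $K$-model learner whenever each classifier in $\mathcal H$ comes with a fixed score function.

### 2.2 Residual Committee Algorithm

Write ERM for a procedure that minimizes weighted training error over $\mathcal H$.

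> **Algorithm 1: Residual Committee Sampling**
>
> **Inputs:** $\mathcal T_0$, $\mathcal Z$, $K$, $B$, $\nu$.
>
> **Reweight:** Let $g=h_1=\mathrm{ERM}(\mathcal T_0)$. Give weight $3/N$ to the examples that $g$ misclassifies and $1/N$ to the others.
>
> **Train:** For $k=1,\dots,K$, let $W_k$ be the region where $h_1,\dots,h_k$ are not unanimous. Let $h_{k+1}$ be the ERM on the weighted examples outside $W_k$. Let $\Gamma_k$ be the weighted error of $g$ on those examples minus that of $h_{k+1}$.
>
> **Select:** Let $U$ be the $W_k$ with the smallest $\Gamma_k$. Label $\lfloor B/2\rfloor$ random candidates in $U$ and $\lfloor B/2\rfloor$ outside $U$.
>
> **Return** the classifier equal to $\mathrm{Fit}(U,70\nu)$ on $U$ and to $\mathrm{Fit}(\mathcal X\setminus U,70\nu/K)$ elsewhere.

Here $\mathrm{Fit}(U,\sigma)$ maximizes
$$2P(U)\,\hat q(h)-P(U\cap\{h\ne g\})$$
over the $h\in\mathcal H$ with $P(U\cap\{h\ne g\})\le\sigma$. The quantity $\hat q(h)$ is the fraction of labeled draws from $U$ on which $h(x)=y\ne g(x)$. The objective estimates how much $h$ improves on $g$ within $U$. The masses need no labels and are estimated from the set-aside candidates.

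Selecting the batch takes $K+1$ ERM calls and time linear in $|\mathcal Z|$. It does not use $\nu$.

### 2.3 An Illustrative Example

Suppose the noise lies in $t$ patches of mass $\nu/t$ each, and a classifier can depart from $g$ on only one patch. One patch is slightly worth flipping, by too little for the initial sample to reveal which.

If $t<K$, the committee can cover all the patches, and half the batch lands in a region of mass $\nu$. If $t=100K$, most patches remain uncovered, and the votes cannot distinguish them from clean data. The learner must then find the best of about $K$ patches from random labels. This costs about $\sqrt{\nu\log K/(KB)}$, against $\sqrt{\nu/B}$ for the hardest passive problem.

Algorithm 1 removes the examples in a patch once it is covered, so the next model moves elsewhere. Bootstrapped models have no such pressure. If one patch is easier to overfit than the others, they may all choose it.

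## 3 Theoretical Analysis

All our rates are values of one function. For $t\ge1$, let
$$\rho(t)=\nu\sqrt{\frac dB}+\frac dB+\min\left\{\frac\nu t,\ \sqrt{\frac{\nu d\log(et)}{tB}}\right\}.$$
It is nonincreasing, and changing $t$ by a constant factor changes it by at most a constant factor. The minimax rate of random sampling is $\sqrt{\nu d/B}+d/B\asymp\rho(1)$ [9, 19]. When $B\ge dt\log(et)/\nu$,
$$\rho(t)\asymp\sqrt{\frac{\nu d}{S\,B}},\qquad S=\min\left\{\frac1\nu,\ \frac t{\log(et)}\right\}.\tag{1}$$
Random sampling therefore needs about $S$ times as many labels to match $\rho(t)$. This is what we mean by saving a factor $S$.

The upper bounds hold for every $\mathcal H$ and $P$ as in Section 2.1, provided $|\mathcal Z|$ exceeds a fixed polynomial in $B$. They hold with probability at least $1-e^{-d}$. For confidence $1-\delta$, add $\log(1/\delta)$ to $d$.

For the lower bounds, say that a learner *suffers* $\varepsilon$ on $\mathcal H$ if, for some $P$ with $\inf_{\mathcal H}\operatorname{err}\le\nu$, it has $\mathcal E(f)\ge\varepsilon$ with probability at least $1/5$. These bounds hold for every size of $\mathcal Z$, even if the marginal of $P$ is known. Some use affine halfspaces in $\mathbb R^{2d}$, whose VC dimension $2d+1$ is of order $d$.

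**Theorem 1.** *Suppose that $N\ge CdK^2\log(eN)/\nu$. Then Algorithm 1 is a $K$-vote learner with $\mathcal E(f)\le C\rho(K)$.*

The next result shows that this is optimal among vote learners. In the worst case over classes, arbitrary scoring rules are worth at most a logarithmic factor in $K$.

**Theorem 2.**

*(a) If $B\ge N\log(eK)$, every $K$-vote learner suffers $c\rho(K)$ on halfspaces in $\mathbb R^{2d}$.*

*(b) Let $K'=K\log(eK/\nu)$. If $B\ge N\log(eK')$, there is a finite class of VC dimension $d$ on which every $K$-model learner suffers $c\rho(K')$.*

How the models are trained also matters. Following [16], a stratified bootstrap sample with fraction $\beta$ draws $\lfloor\beta N_y\rfloor$ examples with replacement from the $N_y$ initial examples with label $y$, for each $y$.

**Theorem 3.** *Suppose that $0<\beta\le1$, $\beta N\ge Cd/\nu$ and $K\le ce^{cd}$. There is a finite class of VC dimension $d$ with the following property. Every $K$-model learner whose models are ERMs on stratified bootstrap samples with fraction $\beta$, with ties broken in a fixed order, suffers $c\sqrt{\nu d/B}$.*

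This is the rate of random sampling, whatever the scoring rule and the final training method.

The last theorem treats the initial sample.

**Theorem 4.** *Let $M=\max\{1,\nu N/d\}$.*

*(a) There is a one-shot learner with $\mathcal E(f)\le C\rho(M)$. It is a vote learner with $O(M^{5/4})$ models.*

*(b) Every one-shot learner suffers $c\rho(M)$ on halfspaces in $\mathbb R^{2d}$.*

*(c) If $N\ge dK\log(eK)/\nu$, there is a $K$-vote learner with $\mathcal E(f)\le C\rho(K)$.*

Thus $\rho(M)$ is the minimax rate of one-shot learning. By (1), large batches have two thresholds. Up to $N\asymp d/\nu$, no method saves more than a constant factor. The full factor $1/\nu$ becomes available at $N\asymp(d/\nu^2)\log(1/\nu)$, and no earlier. Neither threshold depends on the target accuracy.

Taking $N=B$ in part (a) gives excess error $O(\nu\sqrt{d/B}+d/B)$. Equivalently, $O(d\nu^2/\varepsilon^2+d/\varepsilon)$ labels suffice. This recovers the leading term of [13] with one selected batch and no logarithmic factors. For halfspaces it is optimal even among fully sequential learners (Lemma 4). For some other classes, more rounds improve the second term.

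## 4 Conclusion and Discussion

For large batches, the worst-case value of a voting committee grows as $K/\log K$ up to $1/\nu$. Training each model outside the earlier disagreement region attains this rate from a large initial sample. Independent resampling does not attain it in general.

These are minimax statements. Theorem 3 uses a constructed class and exact ERM, so it does not conflict with the experiments of [16]. We do not claim efficient implementations of Fit or of the learners in Theorem 4. The dependence on $K$ and on $N$ is tight when the other resource is ample, but a logarithmic gap remains when both are scarce. The case $B<N$ is not covered.

# Appendix

## A Proof of Theorem 1

The proof has three steps. First, the committee's disagreement region has mass $O(\nu)$. Second, outside that region any classifier that improves on $g$ differs from it on mass $O(\nu/K)$. Third, Fit needs labels only to count mistakes of $g$, which have total mass $O(\nu)$. This last point is why the logarithm is $\log K$ rather than $\log(K/\nu)$.

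**Notation.** Given $g\in\mathcal H$, let
$$A_h=\{h\ne g\},\qquad Q(A)=P(x\in A,\ y\ne g(x)),\qquad G(A)=2Q(A)-P(A).$$
Flipping $g$ on $A$ lowers its error by exactly $G(A)$. We have $|G(A)|\le P(A)$, and $G(A)\ge0$ implies $P(A)\le2Q(A)$. The sets $A_h$ form a class of VC dimension at most $d$ that contains $\emptyset$.

In the upper bounds we ignore constant factors in front of $e^{-d}$, since enlarging $C$ removes them.

**Use of the candidates.** Put $\xi=c/B^2$. Our learners have $O(\log(eB))$ steps that need masses. Each needs them for a family that is fixed by the earlier steps and has VC dimension polynomial in $B$. Give each step a fresh part of the set-aside candidates. By the VC inequality, polynomially many candidates make all the estimates accurate to $\xi$.

Every cap $\sigma$ below is at least $100\xi$. We implement a cap by requiring estimated mass at most $3\sigma/2$. This admits every set of mass at most $\sigma$ and no set of mass above $2\sigma$.

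Each sampled region of mass at least $\xi$ contains at least $B$ of the remaining candidates with high probability. Random draws from it are then i.i.d. from the conditional distribution. A smaller region costs at most $\xi$ whatever we predict there. We work on these events throughout.

**Lemma 1.** *Let $\mathcal F$ be a class of subsets of an event $E$, of VC dimension at most $d$. Suppose $\Pr(E)\le b$ and $\Pr(F)\le p\le b$ for all $F\in\mathcal F$. Put $\Lambda=d\log(eb/p)$. With probability at least $1-e^{-\Lambda}$, the frequency of every $F\in\mathcal F$ in $n$ i.i.d. draws is within $C(\sqrt{p\Lambda/n}+\Lambda/n)$ of its probability.*

This is the local maximal inequality [6, Corollary 5.1] with envelope $1_E$, combined with Bousquet's inequality [5].

**Lemma 2.** *Suppose $Q(\mathcal X)\le\sigma_0$ and $\sigma\le\sigma_0$. Put $\Lambda=d\log(e\sigma_0/\sigma)$. Let $\hat h=\mathrm{Fit}(U,\sigma)$ use $n$ fresh draws from $U$. With probability at least $1-e^{-\Lambda}$, every $h$ with $P(A_h\cap U)\le\sigma$ satisfies*
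$$G(A_h\cap U)-G(A_{\hat h}\cap U)\le C\min\left\{\sigma,\ \sqrt{\sigma P(U)\Lambda/n}\right\}+C\xi .$$

*Proof.* Let $u=P(U)$. Apply Lemma 1 under $P(\cdot\mid x\in U)$ to the admitted sets intersected with $\{y\ne g(x)\}$, taking $p=2\sigma/u$ and $b=2\sigma_0/u$. The objective of Fit is then uniformly within $C(\sqrt{\sigma v}+v+\xi)$ of $G$, where $v=u\Lambda/n$. This proves the claim if $v\le\sigma$. Otherwise use the trivial bound $3\sigma$. ∎

Now consider regions $\mathcal X=R_0\supseteq\dots\supseteq R_J$ with caps $\sigma_0\ge\dots\ge\sigma_J$. Put $U_j=R_j\setminus R_{j+1}$ for $j<J$, and $U_J=R_J$. Say that the regions *confine* $h$ if, for each $j\le J$,
$$G(A_h\cap R_i)\ge0\ \text{ for all }i\le j\quad\Longrightarrow\quad P(A_h\cap R_j)\le\sigma_j .$$

**Lemma 3.** *Let $f$ equal $\mathrm{Fit}(U_j,\sigma_j)$ on each $U_j$. Suppose the conclusion of Lemma 2 holds on $U_j$ with right side $\varepsilon_j$. If the regions confine $h$, then $\operatorname{err}(f)\le\operatorname{err}(h)+\sum_j\varepsilon_j$.*

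*Proof.* Let $j^*$ be the first index with $G(A_h\cap R_{j^*})<0$, or $J+1$ if there is none. Then
$$G(A_h)\le\sum_{j<j^*}G(A_h\cap U_j).$$
For $j<j^*$, confinement shows that the fit on $U_j$ gains at least $G(A_h\cap U_j)-\varepsilon_j$. For $j\ge j^*$, comparison with $g$ shows that it gains at least $-\varepsilon_j$. Sum over $j$. ∎

*Proof of Theorem 1.* The batch is drawn uniformly from two unions of vote cells of at most $K$ models, so this is a $K$-vote learner.

Let hats denote frequencies in $\mathcal T_0$. Consider all events $\{h(x)\ne y\}$, $W$, $\{h\ne h_1\}\setminus W$, and the intersections of the last with $\{y\ne h_1(x)\}$. Here $W$ is the disagreement region of arbitrary $h_1,\dots,h_K\in\mathcal H$. These events have at most $4(2N+1)^{d(K+1)}$ traces on $2N$ points. By the relative VC inequalities [4, Section 5.1], with probability at least $1-e^{-d}$ each such event $E$ satisfies
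$$\tfrac34P(E)-\zeta\le\hat P(E)\le\tfrac54P(E)+\zeta,\qquad \zeta=\frac{C'dK\log(eN)}N\le\frac\nu K .$$
Since $g$ is an ERM, $\hat Q(\mathcal X)\le3\nu$ and $Q(\mathcal X)\le6\nu$.

By the choice of weights,
$$\Gamma_k=\max_{h\in\mathcal H}\,(4\hat Q-\hat P)(A_h\setminus W_k)=(4\hat Q-\hat P)(W_{k+1}\setminus W_k)\ge0,$$
where $W_{k+1}=W_k\cup A_{h_{k+1}}$. The sets $W_{k+1}\setminus W_k$ are disjoint and $W_1=\emptyset$. Summing gives $\hat P(W_k)\le12\nu$ for every $k$, and $\sum_k\Gamma_k\le12\nu$. Hence $P(U)\le18\nu$, and the smallest $\Gamma_k$ is at most $12\nu/K$.

Let $A=A_h\setminus U$ and suppose $G(A)\ge0$. Then
$$\frac{12\nu}K\ge4\hat Q(A)-\hat P(A)\ge3Q(A)-\tfrac54P(A)-5\zeta\ge\tfrac14P(A)-\frac{5\nu}K,$$
so $P(A)\le68\nu/K$. Also, $G(A_h)\ge0$ implies $P(A_h)\le12\nu$.

Thus $R_0=\mathcal X$ and $R_1=\mathcal X\setminus U$, with caps $70\nu$ and $70\nu/K$, confine every $h$. Lemma 2 gives $\varepsilon_0\lesssim\nu\sqrt{d/B}+\xi$. It bounds $\varepsilon_1$ by a constant times the last term of $\rho(K)$, plus $C\xi$. Lemma 3 finishes the proof. ∎

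## B Proof of Theorem 2

We hide one useful point among many noisy decoys. The learner can identify it only if the batch samples it much more often than random sampling would. A small committee cannot arrange this for most of the noisy points.

**The hard class.** Take $d$ groups of $L$ points, and possibly some extra points. Let $\mathcal S$ consist of the classifiers that are positive on at most one point per group and on no extra point. Its VC dimension is $d$.

Place the points in any order on the curve $s\mapsto(s,s^2,\dots,s^{2d})$. Every nonzero member of $\mathcal S$ is then realized by a halfspace, using the polynomial $\epsilon-\prod_a(s-s_a)^2$ with small $\epsilon>0$. The zero classifier is realized too. In every distribution below, a Bayes classifier lies in $\mathcal S$. The excess error is therefore the same for $\mathcal S$ and for halfspaces.

We use $\mathrm{KL}(\frac12+\gamma\,\|\,\frac12-\gamma)\le16\gamma^2$ for $\gamma\le1/4$. The first lemma is standard [3, 8, 17].

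**Lemma 4.** *Consider any sequential learner, and let $n\ge d$.*

*(i) Let $L=1$. Give the $d$ group points mass $m/d$ each and label probabilities $\frac12\pm\gamma$, with independent random signs and $\gamma=\frac1{20}\sqrt{d/n}$. If the learner sees at most $n$ labels at these points, then $\mathcal E(f)\ge\frac25\gamma m$ with probability at least $1/4$.*

*(ii) For a suitable $L$, a learner that sees at most $n$ labels has $\mathcal E(f)\ge cd/n$ with probability at least $1/4$ under some noiseless distribution.*

*Proof.* (i) Let $n_a$ count the labels seen at point $a$. By the chain rule and Pinsker's inequality, the transcript laws under its two signs are within total variation $4\gamma\sqrt{\mathbb En_a}$. The average of this over $a$ is at most $1/5$. So the expected fraction of mislabeled points is at least $2/5$, and the fraction is at least $1/5$ with probability at least $1/4$. Each mislabeled point costs $2\gamma m/d$.

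(ii) Take $L=\lceil16n/d\rceil$, the uniform marginal, and one random positive point per group. At most a quarter of the groups receive more than $L/4$ labels. The probability that a given group receives at most $L/4$ labels and is classified exactly is at most $(L/4+1)/L\le5/16$. To see this, run the learner with all labels in that group equal to zero: the positive point must be among its first $L/4$ queries there or be its final guess. The expected fraction of incorrect groups is thus at least $7/16$, and we conclude as in (i). Each incorrect group costs at least $1/(dL)$. ∎

With $m=\nu$ and $n=2B$, Lemma 4 gives the first two terms of $\rho$ as lower bounds for every one-shot learner. It remains to obtain the third term, because we may use the instance for whichever term is largest.

For this, give each group point mass $\mu$. In group $a$ choose a set $D_a$ of $t\ge100$ *noisy* points, and a uniformly random *planted* point $I_a\in D_a$, independently across groups. Label $1$ has probability $\frac12+\gamma$ at $I_a$, probability $\frac12-\gamma$ on the rest of $D_a$, and probability $0$ at all other points. Here
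$$\gamma^2=\min\left\{\frac1{16},\ \frac{c_0\log t}{B\mu}\right\},\qquad c_0\le10^{-6}.$$
Let $D=\bigcup_aD_a$. Let $\Phi$ be the set of group points at which the batch contains more than $1000B\mu$ candidates.

**Lemma 5.** *Suppose $dt\mu\le\nu$, $\gamma^2N\mu\le10^{-5}$ and $\mathbb E|\Phi\cap D|\le dt/10$. Then the one-shot learner suffers $\gamma d\mu/2$.*

*Proof.* The best error is at most $dt\mu\le\nu$. Fix a group $a$, and condition on $D$ and on the other planted points. Let $P_i$ be the law of the experiment when $I_a=i$. Let $P_0$ be its law when all of $D_a$ has label probability $\frac12-\gamma$.

The set $\Phi$ is determined before the batch labels arrive. Up to that moment, each $P_i$ is within total variation $\sqrt{8\gamma^2N\mu}\le1/40$ of $P_0$. Hence $P_i(i\in\Phi)\le P_j(i\in\Phi)+1/20$ for $i,j\in D_a$. Averaging over $i$ and $j$ gives
$$\Pr(I_a\in\Phi)\le\mathbb E|\Phi\cap D_a|/t+1/20 .\tag{2}$$

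Let $E_i$ be the event that $i\notin\Phi$ and that $i$ is the only point of the group on which $f$ is positive. These events are disjoint, so the average $\bar q$ of $P_0(E_i)$ is at most $1/t$.

The event $E_i$ is determined by the experiment that stops before the batch labels whenever $i\in\Phi$. That experiment sees at most $1001B\mu$ labels at $i$ in expectation. Data processing gives
$$\mathrm{KL}\big(P_i(E_i)\,\|\,P_0(E_i)\big)\le16016\,c_0\log t .$$
Let $\bar p$ be the average of $P_i(E_i)$. By convexity of KL and the inequality $\mathrm{KL}(\bar p\,\|\,\bar q)\ge\bar p\log(1/\bar q)-\log2$, we get $\bar p\le1/4$.

Combine this with (2), and average over the groups and the conditioning. The expected fraction of exactly classified groups is at most $\frac1{10}+\frac1{20}+\frac14<\frac12$. So with probability at least $1/3$, at least $d/4$ groups are incorrect. Each costs at least $2\gamma\mu$. Some fixed distribution in the family has the same property. ∎

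When $d\mu\asymp\nu/t$, the quantity $\gamma d\mu$ has the order of the third term of $\rho(t)$.

*Proof of Theorem 2.* (a) Take $L=t=100K$ and $\mu=\nu/(dt)$, so all group points are noisy. Give each such point $x$ a *twin*: an extra point $x'$ with label $0$ and mass $(1-\nu)/(dt)$, placed next to $x$ on the curve. Since $B\ge N\log(eK)$, we have $\gamma^2N\mu\le10^{-5}$ for small $c_0$.

We count three kinds of noisy points.

- *Points that some model separates from their twins.* A nonzero polynomial of degree at most $2d$ has at most $2d$ roots. So there are at most $2dK=dt/50$ such points.
- *Points with $m_x>50\nu(m_x+m_{x'})$*, where $m_x$ counts the candidates at $x$. Given $m_x+m_{x'}$, the count $m_x$ is binomial with parameter $\nu$. By Markov's inequality there are at most $dt/50$ such points in expectation.
- *All other noisy points.* Their copies form at most a $50\nu$ fraction of every vote cell. Together they receive at most $50\nu B=50B\mu\,dt$ labels in expectation. So at most $dt/20$ of them lie in $\Phi$ in expectation.

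Hence $\mathbb E|\Phi\cap D|\le dt/10$, and Lemma 5 applies.

(b) Use the class $\mathcal S$ with
$$t=\lceil C_0K'\rceil,\qquad L=\lceil t/\nu\rceil,\qquad \mu=1/(dL),$$
and let each $D_a$ be a uniformly random $t$-subset of its group. The condition on $\gamma^2N\mu$ follows from $B\ge N\log(eK')$ once $c_0$ is small relative to $C_0$.

We always have $|\Phi|\le dL/1000$. Fix $\mathcal Z$ and the learner's randomness, both of which are independent of $D$. Each of the $(L+1)^{dK}$ possible committees then determines one set $\Phi$. For each of these sets, Hoeffding's inequality for sampling without replacement gives
$$\Pr(|\Phi\cap D|>dt/20)\le e^{-dt/250}.$$
For large $C_0$, the union bound over committees is at most $1/20$. Thus $\mathbb E|\Phi\cap D|\le dt/10$, and Lemma 5 applies. ∎

## C Proof of Theorem 3

We build one block of pure noise and hide the signal in a lighter block. The heavier block offers more room to overfit, so every bootstrapped model chooses it. The committee then says nothing about where the signal is.

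*Proof of Theorem 3.* Since $1\le K\le ce^{cd}$, we may assume that $d$ is large. Let $\kappa\le1/10$ be a small constant chosen below, and let $L=\lfloor1/(2\kappa\nu)\rfloor$.

Take blocks $0,1,\dots,L$ of $d$ points each, and one extra point. The class consists of the indicators of subsets of a single block, so it has VC dimension $d$. Block $0$ has mass $\nu$ and every other block has mass $\kappa\nu$, spread uniformly within blocks. The extra point has the remaining mass.

Labels in block $0$ are fair coins. One *secret* block is chosen uniformly from $1,\dots,L$ and labeled as in Lemma 4(i) with $n=1000\kappa\nu B$. All other labels are $0$. The class contains a Bayes classifier, and its error is at most $\nu$.

Put $m=\beta\nu N\ge Cd$, where $C$ is chosen after $\kappa$. Consider one bootstrap sample. Apply Bernstein's inequality first to $\mathcal T_0$ and then to the resampling. For any event $E$ with $P(E)\le b$ and any $1\le s\le\beta bN$, this gives
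$$\Pr\left(\big|\operatorname{count}(E)-\beta NP(E)\big|>C_1\sqrt{\beta bNs}\right)\le4e^{-s}.\tag{3}$$
The *advantage* of a set is its number of positive bootstrap examples minus its number of negative ones. ERM maximizes the advantage.

*The light blocks.* Apply (3) with $b=\kappa\nu$ and $s=2d$ to the $2^{d+1}$ pairs of a subset of the secret block and a label. Except with probability $8e^{-d}$, every subset of that block has advantage at most
$$2\gamma\kappa m+2C_1\sqrt{2\kappa md}\le C_2\sqrt{\kappa md},$$
where we used $m\le\nu B$. Subsets of the other light blocks have advantage at most $0$.

*Block $0$.* Let $a_i$ be the advantage of its $i$th point. The best subset has advantage $\frac12(\sum_i|a_i|+\sum_ia_i)$.

Except with probability $Ce^{-cm}$, the initial sample has $N_1\le\nu N$ positive examples, at least $\nu N/4$ of them in block $0$. There are then between $m/8$ and $m$ positive draws. Each draw is, with probability at least $1/(4e)$, an example of block $0$ that is drawn exactly once. By McDiarmid's inequality, the number $n'$ of such examples is at least $m/100$, except with probability $e^{-cm}$.

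The positions of these $n'$ examples within block $0$ are i.i.d. uniform, independently of labels and multiplicities. Condition on everything except these positions. Each $a_i$ is then a constant plus a $\mathrm{Bin}(n',1/d)$ variable. Since $n'\ge d\ge2$, we have $\mathbb E|a_i|\ge c\sqrt{n'/d}$. Moving one example changes $\sum_i|a_i|$ by at most $2$. So McDiarmid's inequality gives $\sum_i|a_i|\ge c_1\sqrt{md}$, except with probability $e^{-cd}$.

By (3) with $s$ a small multiple of $d$, we also have $|\sum_ia_i|\le\frac12c_1\sqrt{md}$, except with probability $8e^{-cd}$.

*Conclusion.* The constants $c_1$ and $C_2$ do not depend on $\kappa$. Choose $\kappa$ so that $C_2\sqrt\kappa<c_1/4$. Let $h_k'$ be the ERM on the $k$th bootstrap sample among subsets of block $0$, with the same tie-breaking. A union bound shows that $h_k=h_k'$ for all $k$, except with probability $CKe^{-cd}\le1/100$.

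By symmetry among the light blocks, $(h_1',\dots,h_K',\mathcal Z)$ is independent of the secret index. The batch computed from these models therefore has at most $B/L\le4\kappa\nu B$ points in the secret block in expectation. The initial sample adds at most $\kappa\nu B$. By Markov's inequality, the total exceeds $n$ with probability at most $1/200$.

So with probability at least $0.98$, the learner agrees with one that stops before seeing more than $n$ labels in the secret block. Lemma 4(i) applies to the latter even if it is told the secret index. With probability at least $1/5$, we obtain
$$\mathcal E(f)\ge\tfrac25\gamma\kappa\nu\ge c\sqrt{\nu d/B}.\qquad∎$$

## D Proof of Theorem 4

Algorithm 1 pays for the possibility that all $K$ models jointly overfit $\mathcal T_0$. To avoid this cost, we build the committee in levels. Each level halves the mass on which a fixed near-optimal classifier can still improve on $g$. It does so by a multiplicative update in the style of Winnow [18], whose sample cost does not involve the number of models.

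Later levels use a more aggressive update. This enlarges their regions but removes a logarithm from the sample cost. The enlargement is affordable because less is at stake at those levels.

We first need a base model. The rate in the next lemma is known without unlabeled data for a learner whose output need not lie in $\mathcal H$ [19]. In our setting it follows quickly from Lemma 2.

**Lemma 6.** *From $n\le B$ random labeled examples and the unlabeled candidates, one can find $g\in\mathcal H$ with $\mathcal E(g)\lesssim\sqrt{\nu d/n}+d/n$, with probability at least $1-e^{-d}$.*

*Proof.* Start from any $g_0\in\mathcal H$. For $i=0,\dots,s-1$, suppose $\operatorname{err}(g_i)\le2\nu+2^{-i}$, and put $\sigma=4\nu+2^{1-i}$. Every classifier at least as good as $g_i$ differs from it on mass at most $\sigma$.

Let $g_{i+1}=\mathrm{Fit}(\mathcal X,\sigma)$, with base $g_i$ and $\lceil C(s-i)d2^i\rceil$ fresh examples. Apply Lemma 2 with $\sigma_0=\sigma$ and with $(s-i)d$ in place of $d$. It gives
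$$\mathcal E(g_{i+1})\le\tfrac18\sqrt{\sigma2^{-i}}\le\sigma/8,$$
which continues the induction. The failure probabilities $e^{-(s-i)d}$ sum to $O(e^{-d})$, and $O(d2^s)$ examples are used. Take the largest affordable $s$. If $s=0$, the claim is trivial. ∎

The next lemma builds one level.

**Lemma 7.** *Suppose $Q(\mathcal X)\le\sigma_0/2$, where $\sigma\le\sigma_0\le C$. Put $r=\sigma_0/\sigma$ and let $\lambda\ge2$. Let $\mathcal A\ni\emptyset$ be a class of sets of mass at most $2\sigma$, of VC dimension at most $d$. From*
$$\frac{Cd}\sigma\left(1+\frac{\log(2r)}{\log\lambda}\right)$$
*fresh labeled examples, one can find a union $U$ of at most $C\lambda r$ members of $\mathcal A$ with the following property. For each fixed $A^*\in\mathcal A$, with probability at least $1-Ce^{-d}$,*
$$Q(A^*\setminus U)\le\sigma/4 .$$

*Proof.* The bound on the number of sets will not depend on the labeled examples. For the other claim we may assume $Q(\mathcal X)>\sigma/4$. Call an example a *mistake* if $y\ne g(x)$.

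*Step 1: a short list.* Draw $n_1=\lceil C_1d/\sigma\rceil$ examples. By Chernoff's bound, except with probability $2e^{-d}$, the number $s$ of mistakes satisfies $n_1Q(\mathcal X)/2\le s\le n_1\sigma_0$. Given $s$, their locations are i.i.d. from $Q/Q(\mathcal X)$.

Hanneke's learner [12] takes $s$ i.i.d. points labeled by a member of a class of VC dimension at most $d$. It returns a majority vote of members of the class whose error is at most $Cd/s$, with probability at least $1-e^{-d}$.

Run this learner with class $\mathcal A$ on every labeling of the $s$ locations that $\mathcal A$ realizes. Let $\mathcal V$ be the list of resulting sets. Sauer's lemma gives $\log|\mathcal V|\lesssim d\log(2r)$. By Markov's inequality, every $V\in\mathcal V$ has mass at most $4\sigma$. For large $C_1$, the set $V^*$ obtained from the labeling by $A^*$ satisfies
$$Q(A^*\setminus V^*)\le Q(\mathcal X)\,Cd/s\le\sigma/16 .\tag{4}$$

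*Step 2: a region that covers the mistakes in $V^*$.* Put $\tau=1/(200\lambda r)$, and give each $V\in\mathcal V$ weight $1$. Process $n_2$ fresh examples in order. Before the $i$th, let $F_i$ be the set of $x$ such that the members of $\mathcal V$ containing $x$ hold at least a fraction $\tau$ of the total weight. By Markov's inequality, $P(F_i)\le4\sigma/\tau$.

If the $i$th example is a mistake outside $F_i$, multiply by $\lambda$ the weight of every $V$ that contains it. Each such update multiplies the total weight by at most $1+\lambda\tau$. There are at most $n_2\sigma_0$ mistakes, except with probability $e^{-d}$. So the number $k^*$ of updates to $V^*$ satisfies
$$k^*\log\lambda\le\log|\mathcal V|+\lambda\tau n_2\sigma_0 .$$

Given the past, step $i$ updates $V^*$ with probability $p_i=Q(V^*\setminus F_i)$. A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^{-X}\le e^{-p/2}$. Hence $\mathbb E\exp(\frac12\sum_ip_i-k^*)\le1$, and $\sum_ip_i\le2(k^*+d)$ except with probability $e^{-d}$.

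Let $F$ be the set of points that lie in at least half of the $F_i$. Then $P(F)\le8\sigma/\tau$, and
$$Q(V^*\setminus F)\le\frac2{n_2}\sum_ip_i\le\frac4{n_2}\left(\frac{\log|\mathcal V|}{\log\lambda}+d\right)+\frac\sigma{50\log2}\le\frac\sigma{16}\tag{5}$$
for $n_2$ of the order stated in the lemma.

*Step 3: back to a committee.* Start with $U=\emptyset$. While some $A\in\mathcal A$ gives $(A\cap F)\setminus U$ an estimated mass above $\sigma/12$, add $A$ to $U$. This step uses no labels.

Each addition covers at least $\sigma/16$ of new mass in $F$. So there are at most $128/\tau\le C\lambda r$ additions. At the end, $P((A^*\cap F)\setminus U)\le\sigma/8$. Adding (4) and (5) proves the lemma. ∎

*Proof of Theorem 4.* (a) If $N<d/\nu$, label a random batch and apply Lemma 6. This gives excess error $O(\rho(1))$, as required.

Otherwise, apply Lemma 6 to half of $\mathcal T_0$. We obtain $g$ with $Q(\mathcal X)\le\sigma_0/2$, where $\sigma_0=C\nu$. Fix $h^*$ with $\mathcal E(h^*)\le d/B$, and put
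$$\sigma_j=2^{-j}\sigma_0,\qquad\lambda_j=2^{1+j/4},\qquad R_0=\mathcal X .$$

For $j=0,\dots,J-1$, apply Lemma 7 to the sets $A_h\cap R_j$ admitted by the cap $\sigma_j$. Use $\lambda=\lambda_j$, fresh examples from $\mathcal T_0$, and $(J-j)d$ in place of $d$. Call the resulting union $U_j$, and let $R_{j+1}=R_j\setminus U_j$.

Since $\log(2^{j+1})/\log\lambda_j\le4$, the number of examples used is at most
$$C\sum_{j<J}\frac{(J-j)d\,2^j}{\sigma_0}\le\frac{C'd\,2^J}{\sigma_0}.$$
Take the largest $J$ for which the right side is at most $N/2$, or $J=0$ if there is none. Then $2^J\asymp M$. The failure probabilities sum to $O(e^{-d})$.

Level $j$ has $O(\lambda_j2^j)$ models, so there are $O(M^{5/4})$ in all, and $P(U_j)\lesssim\lambda_j\nu$. The region containing $x$ is determined by the first level at which a model disagrees with $g$ at $x$. It is therefore a function of the votes.

These regions confine $h^*$. For $j=0$, this follows from $Q(\mathcal X)\le\sigma_0/2$. For the inductive step, suppose $P(A_{h^*}\cap R_j)\le\sigma_j$. Lemma 7 gives $Q(A_{h^*}\cap R_{j+1})\le\sigma_j/4$. If also $G(A_{h^*}\cap R_{j+1})\ge0$, then $P(A_{h^*}\cap R_{j+1})\le\sigma_{j+1}$.

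Draw $B_j=\lfloor2^{-j/4}B/16\rfloor$ candidates from $U_j$ for $j<J$, and $\lfloor B/2\rfloor$ from $U_J=R_J$. The total is at most $B$. For $C'$ large, the choice of $J$ ensures $B_j\ge1$, so rounding loses at most a factor $2$. Apply $\mathrm{Fit}(U_j,\sigma_j)$ on each region. By Lemma 2, for $j<J$,
$$\varepsilon_j\lesssim\sqrt{\frac{\nu2^{-j}\cdot\nu2^{j/4}\cdot d(j+1)}{2^{-j/4}B}}+\xi=\nu\sqrt{\frac dB}\,\sqrt{j+1}\;2^{-j/4}+\xi .$$
These terms sum to $O(\nu\sqrt{d/B}+d/B)$. For the last region, Lemma 2 gives
$$\varepsilon_J\lesssim\min\left\{\nu2^{-J},\ \sqrt{\nu2^{-J}d(J+1)/B}\right\}+\xi .$$
The failure probabilities again sum to $O(e^{-d})$. Lemma 3 yields $\mathcal E(f)\lesssim\rho(2^J)\asymp\rho(M)$.

(b) By Lemma 4, only the third term of $\rho(M)$ needs proof. Use the construction of Lemma 5 with
$$t=\lceil10^4M\rceil,\qquad L=\lceil t/\nu\rceil,\qquad\mu=1/(dL),$$
and uniformly random sets $D_a$. Then $N\mu\le10^{-4}$, so $\gamma^2N\mu\le10^{-5}$. Call a point *seen* if it occurs in $\mathcal T_0$. We bound $\mathbb E|\Phi\cap D|$ in three parts.

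- The expected number of seen noisy points is at most $N\mu\,dt\le10^{-4}dt$.
- At most $2N/L\le2\cdot10^{-4}d$ groups have more than $L/2$ seen points. They contain at most $2\cdot10^{-4}dt$ noisy points.
- In any other group, the unseen points are exchangeable given $\mathcal T_0$, $\mathcal Z$ and the learner's randomness. Each is therefore noisy with conditional probability at most $2t/L$. Since $|\Phi|\le dL/1000$, such points contribute at most $dt/500$.

The total is below $dt/10$, and Lemma 5 gives the claim.

(c) Repeat the proof of (a) with $\lambda_j=2$ at every level. The levels now use $O(dJ2^J/\nu)$ examples, and the committee has at most $1+C(2^J-1)$ models including $g$. Take the largest $J\ge0$ that fits both the sample budget $N/2$ and the model budget $K$. The assumption $N\ge dK\log(eK)/\nu$ gives $2^J\asymp K$. The bounds on $P(U_j)$ only improve, so $\mathcal E(f)\lesssim\rho(2^J)\asymp\rho(K)$. ∎
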